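# How Many Stragglers Can Error Feedback Carry? Sharp Laws for Unequal Top-k Compression in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible compression lets each device in federated learning upload its own number $k_m$ of the $d$ model coordinates. Existing guarantees summarize the sparsities $\delta_m=d/k_m$ by their root mean square, or by another quantity no smaller than their arithmetic mean. We determine which summary actually governs Top-$k$ with error compensation. For a common non-convex loss it is $\delta_\wedge=M^{-2}\sum_{m,n}\min\{\delta_m,\delta_n\}$, the expected sparsity of the better of two random devices. The upper bound extends to local steps, stochastic gradients and heterogeneous data. The matching lower bound uses the actual Top-$k$ operator. The quantity $\delta_\wedge$ can be smaller than the arithmetic mean by a factor of order $M$, and no analysis based only on the contraction property can reach it. For a common convex loss, a fraction $\Theta(1/\log^2\delta)$ of the devices can use sparsity $\delta$ without changing the order of the rate, and this fraction is sharp. The non-convex law also yields a new rule for energy-efficient compression control.

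## I. Introduction

Devices that train a model together pay different prices for their uplinks, so a device with a poor channel should send less. Li et al. [1] built this into a federated learning (FL) algorithm in which every device applies Top-$k$ sparsification with its own $k$ and remembers what it did not send. Their convergence bound depends on the root mean square of the sparsities, and they choose the sparsities by minimizing the energy that this bound predicts.

Such a design is only as good as the mean in the bound. If one device in a hundred compresses very hard, the root mean square predicts that everyone must slow down. Yet that device has weight $1/100$ in the update, and the others keep correcting the model while its memory fills. We therefore ask: **which mean of the sparsities governs the algorithm, and how many stragglers can it carry at no cost?**

The usual analysis treats the whole memory of a device as a perturbation. We show that only its *change* over the relaxation time of gradient descent matters. Top-$k$ clears the memory a few coordinates at a time, so even a large memory changes slowly. Our contributions are as follows.

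- We prove a non-convex convergence bound in which the sparsities enter through pairs of devices. For a common loss, it gives $O(\delta_\wedge L\Delta/\varepsilon)$ rounds.
- We show that this is tight for Top-$k$. For general compressors with the same contraction constants, the step size is limited by the arithmetic mean.
- For convex losses, we show that a straggler matters only through the squared logarithm of its sparsity. A non-convergent example shows that the resulting critical fraction of stragglers is sharp.
- We reduce the corresponding energy minimization to a search over one scalar.

Section II reviews related work. Section III states the convergence results, and Section IV derives the control rule. Section V compares the laws, and Section VI concludes.

## II. Related Work

Error compensation is usually analyzed through the contraction inequality $\|y-\mathcal C(y)\|^2\le(1-1/\delta)\|y\|^2$ and a virtual iterate [2], [3]. Basu et al. [4] added local steps. For unequal sparsities, Li et al. [1] obtained the root mean square. Lu et al. [5] obtained a factor that equals $\sqrt{\max_m\delta_m}\cdot M^{-1}\sum_m\sqrt{\delta_m}$ for equal weights. Both are at least the arithmetic mean. Berg Thomsen et al. [6], [7] gave tight strongly convex analyses, where tightness refers to the class of all contractive compressors. For the different algorithm EF21, Richtárik et al. improved the mean of the *smoothness constants* [8] and exploited sparse features [9]. Asynchronous SGD has an analogous improvement from the maximum to the average delay [10]. Our bounds go below the arithmetic mean with the algorithm unchanged and with no sparsity assumption on the data.

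Several of our tools have precedents. Our leaky virtual iterate is a variant of the periodically restarted one of Koloskova et al. [11]. The convex upper bound uses a dyadic decomposition of Rademacher–Menshov type. The lower bounds fit a function to a prescribed trajectory, as in [12]. Drori and Shamir [13] used orthogonal noise to keep the gradient large along an SGD trajectory, and Goujaud et al. [14] used symmetric cycles against the heavy-ball method. Here the motion must be produced by Top-$k$ itself, starting from empty memories.

## III. Federated Learning with Unequal Compression

### A. The Learning Algorithm

There are $M$ devices, and the objective is $F=\frac1M\sum_mf_m$ on $\mathbb R^d$. The operator $\mathrm{Top}_k$ keeps $k$ entries of largest magnitude and sets the others to zero. Ties may be broken arbitrarily, and none of our examples depends on how.

We write the algorithm analyzed in [1] round by round. In round $r$, device $m$ starts from the global model $x_r$ and takes $H$ local stochastic gradient steps of size $\eta$, ending at $x_r-p_{m,r}$. With $e_{m,0}=0$, the update is

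$$v_{m,r}=\mathrm{Top}_{k_m}(e_{m,r}+p_{m,r}),\qquad e_{m,r+1}=e_{m,r}+p_{m,r}-v_{m,r},\qquad x_{r+1}=x_r-\bar v_r.\tag{1}$$

A bar denotes the average over devices. There are $K$ rounds and $T=KH$ iterations. Dropping the index $m$, we have

$$\|v_r\|^2+\|e_{r+1}\|^2=\|e_r+p_r\|^2,\qquad \|e_{r+1}\|_\infty\le\frac{\|v_r\|}{\sqrt k},\qquad\|v_r\|_1\le\sqrt k\,\|v_r\|.\tag{2}$$

In particular $\|e_{r+1}\|^2\le\delta\|v_r\|^2$, where $\delta=d/k$.

Let $\delta_{\rm av}$, $\delta_{\rm rms}$ and $\delta_{\max}$ be the arithmetic mean, root mean square and maximum of the sparsities $\delta_m=d/k_m$. Define

$$\delta_\wedge=\frac1{M^2}\sum_{m,n}\min\{\delta_m,\delta_n\},\qquad \lambda=\eta HL,\qquad s_m=\lambda\delta_m.$$

Then $\delta_\wedge\le\delta_{\rm av}\le\delta_{\rm rms}$, and the gaps can be large. If one device has sparsity $M^2D$ and the others have sparsity $D$, the three means have orders $D$, $MD$ and $M^{3/2}D$.

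Throughout, $c$ and $C$ are positive absolute constants, and $\lesssim$ and $\asymp$ hide only such constants.

### B. Convergence Analysis and Discussion

**Assumption 1 (Smoothness).** Each $f_m$ has an $L$-Lipschitz gradient, and $F(x_0)-\inf F\le\Delta$.

**Assumption 2 (Noise and dissimilarity).** Given the past, the stochastic gradients at iteration $t$ are unbiased, are independent across devices, and have variance at most $\sigma_t^2$. For all $m$ and $x$,
$$\|\nabla f_m(x)\|^2\le\zeta^2+B^2\|\nabla F(x)\|^2.$$

We put $\sigma^2=\frac1T\sum_{t<T}\sigma_t^2$, which accommodates the growing batch sizes of [1]. The *common-loss setting* is the case $f_m=f$ with exact gradients, where $B=1$ and $\zeta=\sigma=0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and put*
$$\Phi=\frac1{M^2}\sum_{m,n}\min\{s_m,\ s_n,\ s_ms_n\}.$$
*If $(1+B^2)\Phi\le c$, then*
$$\frac1K\sum_{r<K}\mathbb E\|\nabla F(x_r)\|^2\lesssim\frac{\Delta}{\eta T}+\Phi\zeta^2+\eta L\sigma^2\Big(\frac1M+\sqrt\Phi\Big).$$

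*Proof.* See Appendix A. ∎

From the definition,
$$\Phi\le\min\{\lambda\delta_\wedge,\ \lambda^2\delta_{\rm av}^2\}.\tag{3}$$
The assumptions of [1] correspond to $B=0$ and $\sigma\le\zeta=G$, and the compression term there has order $\lambda^2\delta_{\rm rms}^2G^2$. By (3), the corresponding terms in Theorem 1 are never of larger order.

**Corollary 1.** *Let $\chi=1+B^2+\zeta^2/\varepsilon$ and $H\ge\sigma^2/\varepsilon$. For a suitable $\eta$, the average in Theorem 1 is at most $\varepsilon$ after*
$$K=O\Big(1+\min\{\chi\,\delta_\wedge,\ \sqrt\chi\,\delta_{\rm av}\}\,\frac{L\Delta}{\varepsilon}\Big)$$
*rounds.*

*Proof.* Take $\lambda=c'/\min\{\chi\delta_\wedge,\sqrt\chi\,\delta_{\rm av}\}$ with $c'$ small. By (3), $\chi\Phi\le c'$. Also $\eta L\sigma^2=\lambda\sigma^2/H\le c'\varepsilon$ and $\Delta/(\eta T)=L\Delta/(\lambda K)$. ∎

In the common-loss setting, the choice $\lambda\asymp1/\delta_\wedge$ is therefore safe and gives the rate $\delta_\wedge L\Delta/K$. To state the converse, define
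$$\delta_==\frac1{M^2}\sum_{m,n:\ k_m=k_n}\delta_m.$$

**Theorem 2.** *Consider the common-loss setting, and in (b) and (c) assume $\delta_=\ge32$.*

*(a) If each interval $[2^j,2^{j+1})$ contains at most $q$ distinct sparsities, then $\delta_\wedge/(12q)\le\delta_=\le\delta_\wedge$.*

*(b) If $\lambda\delta_=\ge256$, there is an $f$ satisfying Assumption 1 such that, in every round $r$,*
$$\|\nabla f(x_r)\|^2=\frac{L\Delta}{\lambda(\delta_{\max}+1)+1/2}.$$

*(c) For every $H$, every $\eta\le1/L$ and every $K\ge H\delta_{\max}\delta_=$, there is an $f$ satisfying Assumption 1 such that*
$$\min_{r<K}\|\nabla f(x_r)\|^2\ge\frac{\delta_=L\Delta}{257K}.$$

*Proof.* See Appendix B. ∎

Suppose the sparsities come from a geometric menu or from a bounded number of groups, and $\delta_\wedge$ exceeds a constant. Then the largest safe value of $\eta H$ is $\Theta(1/(L\delta_\wedge))$. As $\varepsilon\to0$, the worst-case number of rounds is $\Theta(\delta_\wedge L\Delta/\varepsilon)$ for every fixed $H$, so extra local work does not reduce it.

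For an arbitrary profile, replace each $\delta_m$ by the smallest sparsity in its interval $[2^j,2^{j+1})$. This gives $q=1$ and changes $\delta_\wedge$ by at most a factor of 2. Hence no guarantee that is nondecreasing in each $\delta_m$ can improve on $\delta_\wedge$ by more than a constant factor.

The next result explains why earlier analyses could not go below the arithmetic mean.

**Proposition 1.** *Let $H=1$, $\delta_{\rm av}\ge6$ and $\lambda\delta_{\rm av}\ge22$. There are maps $\mathcal C_m$ with $\|y-\mathcal C_m(y)\|^2\le(1-1/\delta_m)\|y\|^2$ for all $y$, and a common loss $f$ satisfying Assumption 1, for which (1) with $\mathcal C_m$ in place of $\mathrm{Top}_{k_m}$ has a constant nonzero gradient along its whole trajectory.*

*Proof.* See Appendix C. ∎

### C. Convex Losses

In this subsection we use the common-loss setting with $H=1$, so $\lambda=\eta L$.

**Theorem 3.** *Let $f$ be convex and $L$-smooth, with a minimizer $x^*$. If*
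$$\Psi:=\frac1M\sum_m\ln^2\big(1+\sqrt{\eta L\delta_m}\big)\le c,$$
*then*
$$\sum_{r\ge0}\big(f(x_r)-f(x^*)\big)\le\frac{\|x_0-x^*\|^2}{\eta}.$$

*Proof.* See Appendix D. ∎

The convex rate is thus controlled by a *quantile* of the sparsities. Suppose that all devices, except for a fraction $c/(2\ln^2(1+\sqrt d))$, have $\delta_m\le D$. Since $\ln^2(1+\sqrt s)\le s$, the step size $\eta=c/(2LD)$ is admissible. The average error is then $O(DL\|x_0-x^*\|^2/K)$, even if each exceptional device uploads one coordinate per round.

The squared logarithm cannot be improved.

**Theorem 4.** *Let a fraction $\beta\le1/2$ of the devices have sparsity $\delta>1$, and let the others be uncompressed. If $\beta\ge C/\ln^2\delta$, then for every $\eta\in[\delta^{-1/8}/L,\ 1/L]$ there is a convex $L$-smooth $f$, attaining its minimum, with $\inf_rf(x_r)>\min f$.*

*Proof.* See Appendix E. ∎

Theorems 3 and 4 give a transition at $\beta\asymp1/\ln^2\delta$. Below it, a step size of order $1/L$ works. Above it, even a step size smaller by the factor $\delta^{1/8}$ can fail.

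## IV. Energy-Efficient Compression: Problem Formulation and Control Rule

### A. System Model and Problem Formulation

We use the energy model of [1] with $H$ fixed. One round costs
$$E(\boldsymbol\delta)=E_0+\sum_mc_mS(\delta_m),\qquad S(\delta)=\frac{\log_2\delta+\kappa}{\delta}.$$
Here $c_m>0$ is the uplink price of device $m$, $\kappa$ is the number of bits per value, and $E_0\ge0$ covers computation and fixed overhead. As in [1], the sparsities are relaxed to an interval $[\delta_{lb},\delta_{ub}]$ on which $S$ is decreasing and strictly convex.

When $\chi=O(1)$, the number of rounds in Corollary 1 scales with $\delta_\wedge$. This leads to the problem
$$\min_{\boldsymbol\delta\in[\delta_{lb},\delta_{ub}]^M}\ \delta_\wedge\cdot E(\boldsymbol\delta).\tag{4}$$

### B. Compression Control Rule

Problem (4) is not convex, but a global solution lies on an explicit curve.

**Corollary 2.** *Order the devices so that $c_1\ge\dots\ge c_M$. For some $\mu>0$, a global minimizer of (4) is*
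$$\delta_m=\operatorname*{argmin}_{\delta\in[\delta_{lb},\delta_{ub}]}\big\{(2m-1)\delta+\mu c_mS(\delta)\big\},\qquad m=1,\dots,M.$$

*Proof.* The mean $\delta_\wedge$ is symmetric and $S$ is decreasing. By the rearrangement inequality, some minimizer $\boldsymbol\delta^*$ is nonincreasing in $m$.

Put $V(\boldsymbol\delta)=M^{-2}\sum_m(2m-1)\delta_m$. Since $\min\{\delta_m,\delta_n\}\le\delta_{\max\{m,n\}}$, we have $\delta_\wedge\le V$, with equality on nonincreasing profiles. So $\boldsymbol\delta^*$ also minimizes $VE$.

Let $\theta=V(\boldsymbol\delta^*)/E(\boldsymbol\delta^*)$. For every profile,
$$V+\theta E\ge2\sqrt{\theta VE}\ge V(\boldsymbol\delta^*)+\theta E(\boldsymbol\delta^*).$$
Thus $\boldsymbol\delta^*$ minimizes the separable, strictly convex function $V+\theta E$. Take $\mu=\theta M^2$. ∎

If every transmitted coordinate has the same cost, so that $S(\delta)=1/\delta$, the rule is $\delta_m\propto\sqrt{c_m/(2m-1)}$, clipped to the interval. It depends on the *rank* of a device as well as on its price. Using $\delta_{\rm rms}$ in place of $\delta_\wedge$ gives $\delta_m\propto c_m^{1/3}$, and using $\delta_{\rm av}$ gives $\delta_m\propto c_m^{1/2}$.

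## V. Performance Comparison

The comparisons in this section are consequences of the theorems. We report no simulations.

First let a fraction $\beta$ of the devices have a large sparsity $\delta$, and let the others be uncompressed. Then $\delta_\wedge=1+\beta^2(\delta-1)$. The table gives the order of the largest $\beta$ compatible with $\eta\asymp1/L$ and $H=1$ in the common-loss setting.

| Setting | Tolerated fraction | Source |
|---|---|---|
| Requiring $\delta_{\rm rms}=O(1)$ | $\delta^{-2}$ | the mean used in [1] |
| General contractive compressors, non-convex | at most $\delta^{-1}$ | Proposition 1 |
| Top-$k$, non-convex | $\Theta(\delta^{-1/2})$ | Theorems 1 and 2 |
| Top-$k$, convex | $\Theta(1/\ln^2\delta)$ | Theorems 3 and 4 |

Next consider energy, with $E_0=0$ and $S(\delta)=1/\delta$. One device has price $M^3$ and sparsity $\rho D$, where $\rho\ge1$. The other $M-1\ge1$ devices have price 1 and sparsity $D\ge128$. By Theorems 1 and 2, the worst-case energy for a common non-convex loss, with the best $\eta\le1/L$ and small $\varepsilon$, has order
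$$\Big(1+\frac\rho{M^2}\Big)\Big(\frac{M^3}\rho+M\Big)\frac{L\Delta}\varepsilon.$$

| Design principle | $\rho$ | Energy in units of $L\Delta/\varepsilon$ |
|---|---|---|
| Equal sparsities | $1$ | $\Theta(M^3)$ |
| Root mean square | $M$ | $\Theta(M^2)$ |
| Arithmetic mean | $M^{3/2}$ | $\Theta(M^{3/2})$ |
| $\delta_\wedge$ | $M^2$ | $\Theta(M)$ |

These estimates are two-sided. In this example, tuning to the root mean square costs a factor of order $M$ in actual worst-case energy.

## VI. Conclusion

For a common non-convex loss, unequal Top-$k$ compression with error feedback is governed by the expected sparsity of the better of two random devices. For a common convex loss, the critical fraction of stragglers is $\Theta(1/\log^2\delta)$.

The lower bounds concern algorithm (1), not all distributed methods. We do not claim that the $\zeta$ and $\sigma$ terms of Theorem 1 are tight, and when $\zeta^2/\varepsilon$ is large, Corollary 1 falls back to the arithmetic mean. Extending Theorem 3 to noisy gradients and heterogeneous data remains open.

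## Appendix

Auxiliary notation is local to each subsection. We write $\gamma=\eta H$, so $\lambda=\gamma L$.

### A. Proof of Theorem 1

Take $c\le1/36$. Since $\Phi\ge\min\{\lambda,\lambda^2\}$, we have $\lambda\le1/6$ and $\lambda^2\le\Phi\le1$.

For a random sequence $a$, put
$$[a]_\nu=\Big(\sum_{r<K}\mathbb E\|a_r\|_\nu^2\Big)^{1/2},\qquad [a]=[a]_2.$$
All such norms below are finite, because the gradients grow at most linearly. Define
$$\mathcal G=[\nabla F(x)]^2,\qquad A^2=\gamma^2(K\zeta^2+B^2\mathcal G),\qquad N^2=\eta^2T\sigma^2.$$

**Local steps.** Write $p_{m,r}=\gamma\nabla f_m(x_r)+b_{m,r}+\xi_{m,r}$, where $\xi_{m,r}$ is $\eta$ times the sum of the gradient noises of the round. The $\xi_{m,r}$ are martingale differences in $r$, with $[\xi_m]\le N$ and $[\bar\xi]^2\le N^2/M$.

Let $x_{m,r,j}$ be the local iterates, and let $X=\max_{j<H}[x_{m,\cdot,j}-x]$. Smoothness gives $X\le A+\lambda X+N$ and $[b_m]\le\lambda X$. Hence
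$$[b_m]\lesssim\lambda(A+N),\qquad[p_m-\xi_m]\lesssim A':=A+\lambda N.\tag{5}$$

**Auxiliary sequences.** Let $(\Lambda a)_r=\sum_{j<r}(1-\lambda)^{r-1-j}a_j$. By Minkowski's inequality, $[\Lambda a]_\nu\le[a]_\nu/\lambda$. Define
$$w_m=\Lambda(p_m-v_m)=e_m-\lambda\Lambda e_m,\qquad z_r=x_r-\bar w_r.$$
The two expressions for $w_m$ agree, because both vanish at $r=0$ and satisfy $w_{r+1}=(1-\lambda)w_r+e_{r+1}-e_r$. By (1),
$$z_{r+1}=z_r-\bar p_r+\lambda\bar w_r.\tag{6}$$

**Lemma 1 (Recent change of the memory).** $\ \lambda^2[\bar w]^2\lesssim\Phi A^2+\lambda\sqrt\Phi\,N^2$.

*Proof.* Sum the identity in (2) over the rounds. Using $\mathbb E\langle e_{m,r},\xi_{m,r}\rangle=0$ and $[e_m]\le\sqrt{\delta_m}[v_m]$, we get
$$[v_m]^2\le2\sqrt{\delta_m}\,[v_m][p_m-\xi_m]+[p_m]^2.$$
Put $\vartheta(a)=aA'+\sqrt a\,N$. By (5), $[v_m]\lesssim\vartheta(\delta_m)/\sqrt{\delta_m}$. The second expression for $w_m$, together with (2), gives
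$$[w_m]_\infty\le2[e_m]_\infty\lesssim\vartheta(\delta_m)/\sqrt d.\tag{7}$$

We also claim that
$$[w_m]_1\lesssim\sqrt d\ \vartheta(\min\{\delta_m,1/\lambda\}).\tag{8}$$
If $\delta_m\le1/\lambda$, this follows from (7). Otherwise, use the first expression for $w_m$. Martingale orthogonality gives $[\Lambda\xi_m]\le N/\sqrt\lambda$, so
$$[w_m]_1\le\sqrt d\,[\Lambda p_m]+\frac{\sqrt{k_m}}\lambda[v_m]\lesssim\sqrt d\Big(\vartheta(1/\lambda)+\frac{\vartheta(\delta_m)}{\lambda\delta_m}\Big).$$
Since $\vartheta(a)/a$ is nonincreasing, (8) follows.

Now fix a pair with $\delta_m\le\delta_n$, and put $a=\delta_m$ and $a'=\min\{\delta_n,1/\lambda\}$. By (7) and (8),
$$\sum_{r<K}\mathbb E\langle w_{m,r},w_{n,r}\rangle\le[w_m]_\infty[w_n]_1\lesssim\vartheta(a)\vartheta(a')\le2aa'A'^2+(a+a')N^2.$$
Let $\phi_{mn}=\min\{s_m,s_n,s_ms_n\}$ and $t_n=\min\{s_n,1\}$. Then
$$\lambda^2aa'=\phi_{mn},\qquad\lambda(a+a')\le\phi_{mn}+2t_n.$$
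Since $t_mt_n\le\phi_{mn}$, we have $\bar t\le\sqrt\Phi$. Averaging over all pairs yields
$$\lambda^2[\bar w]^2\lesssim\Phi A'^2+\lambda(\Phi+4\sqrt\Phi)N^2.$$
The lemma follows from $A'=A+\lambda N$ and $\lambda,\Phi\le1$. ∎

**Descent.** By (6), $z_{r+1}=z_r-\gamma\nabla F(z_r)-\bar\xi_r-\rho_r$, where
$$\rho_r=\gamma\big(\nabla F(x_r)-\nabla F(z_r)\big)+\bar b_r-\lambda\bar w_r,\qquad\|\rho_r\|\le2\lambda\|\bar w_r\|+\|\bar b_r\|.$$
The point $z_r$ is determined before round $r$. Smoothness, Young's inequality and $\lambda\le1/6$ therefore give
$$\mathbb EF(z_{r+1})\le\mathbb EF(z_r)-\frac\gamma2\mathbb E\|\nabla F(z_r)\|^2+\frac5{4\gamma}\mathbb E\|\rho_r\|^2+\frac{3L}2\mathbb E\|\bar\xi_r\|^2.$$
Sum over $r$, and use $z_0=x_0$ and $\mathcal G\le2[\nabla F(z)]^2+2L^2[\bar w]^2$. With (5), Lemma 1 and $\lambda^2\le\Phi$, we obtain
$$\mathcal G\lesssim\frac\Delta\gamma+\frac{\lambda^2[\bar w]^2+[\bar b]^2}{\gamma^2}+\frac{\lambda N^2}{\gamma^2M}\lesssim\frac\Delta\gamma+\Phi(K\zeta^2+B^2\mathcal G)+K\eta L\sigma^2\Big(\sqrt\Phi+\frac1M\Big).$$
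Here we used $\lambda N^2/\gamma^2=K\eta L\sigma^2$. For small $c$, the term $\Phi B^2\mathcal G$ is absorbed on the left. Dividing by $K$ completes the proof. ∎

### B. Proof of Theorem 2

We use a standard property of Moreau envelopes [15].

**Envelope property.** *Let $\varphi$ be finite, with $\varphi+\frac L4\|\cdot\|^2$ convex, and let $f(x)=\min_y\{\varphi(y)+\frac L2\|x-y\|^2\}$. Then $f$ is $L$-smooth. For each subgradient $g$ of $\varphi$ at $y$,*
$$\nabla f(y+g/L)=g,\qquad f(y+g/L)=\varphi(y)+\frac{\|g\|^2}{2L}.$$
*If $\varphi$ is convex, then $f$ is convex and has the same minimizers and minimum.*

The smoothness constant is $L$ because $\langle g-g',y-y'\rangle\ge-\frac L2\|y-y'\|^2$ implies $\|y-y'+(g-g')/L\|\ge\|g-g'\|/L$.

**Lemma 2 (Constant-gradient interpolation).** *Let points $y_i$ and numbers $h_i$ satisfy $|h_i-h_j|\le\frac L4\|y_i-y_j\|^2$. Suppose all the numbers $a_i=h_i+\langle u,y_i\rangle$ lie in $[a,a+D]$. Then there is an $L$-smooth $f$ with $\nabla f(y_i)=u$ and $f(y_i)-\inf f\le D+\|u\|^2/(2L)$ for all $i$.*

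*Proof.* Put $\tilde y_i=y_i-u/L$ and
$$\varphi(y)=\max\Big\{a,\ \sup_i\Big(a_i+\langle u,y-\tilde y_i\rangle-\tfrac L4\|y-\tilde y_i\|^2\Big)\Big\}.$$
This function is finite, and $\varphi+\frac L4\|\cdot\|^2$ is convex. The hypothesis gives $\varphi(\tilde y_i)=a_i$, so $u$ is a subgradient at $\tilde y_i$. Take $f$ to be the envelope of $\varphi$, and note that $f\ge a$. ∎

**Part (a).** The upper bound is immediate. Let $\beta_j$ be the fraction of devices with sparsity in $[2^j,2^{j+1})$. Since $\sum_{l\in\mathbb Z}2^{-|l|/2}<6$,
$$\delta_\wedge\le2\sum_{i,j}(\beta_i2^{i/2})(\beta_j2^{j/2})2^{-|i-j|/2}\le12\sum_j\beta_j^22^j\le12q\,\delta_=.$$
The last step is the Cauchy–Schwarz inequality within each interval.

**Part (b).** Choose $u$ with entries in $[\alpha,\alpha(1+1/d))$ that are linearly independent over $\mathbb Q$, where $\alpha>0$. Since $d\ge32$, each $u_i^2\le2\alpha^2$. Run (1) with every gradient equal to $u$. We will fit a function to this trajectory.

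Fix a device. The *age* of a coordinate is the number of rounds, including the current one, since its last upload or since the start. Entry $i$ of $e_r+p_r$ is its age times $\gamma u_i$. So there are no ties, and a coordinate of age $a\le d$ is smaller than every older coordinate. This has two consequences.

- *No age exceeds $\lceil\delta\rceil$.* Suppose coordinate $i$ is skipped in $\lceil\delta\rceil$ consecutive rounds. No coordinate is uploaded twice in those rounds, since $i$ would be larger at the second upload. This requires $k\lceil\delta\rceil\ge d$ coordinates other than $i$, which is impossible.
- *From round $r_0=\lfloor\delta_{\max}\rfloor$ on, every uploaded entry is at least $\lfloor\delta\rfloor\gamma\alpha$.* Indeed, at least $d-k(\lfloor\delta\rfloor-1)\ge k$ coordinates have age at least $\lfloor\delta\rfloor$.

Thus, for $r\ge r_0$,
$$\langle u,v_{m,r}\rangle\le4d\gamma\alpha^2,\qquad\|v_{m,r}\|^2\ge\delta_md\gamma^2\alpha^2/4.$$
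All uploads are entrywise nonnegative, and devices with equal $k$ upload the same vector. Therefore $\|\bar v_r\|^2\ge\delta_=d\gamma^2\alpha^2/4$. With $\lambda\delta_=\ge256$ and $\delta_=\ge32$, this gives
$$\langle u,\bar v_r\rangle\le\frac L{16}\|\bar v_r\|^2,\qquad\|\bar v_r\|\ge2\gamma\|u\|\qquad(r\ge r_0).\tag{9}$$

Assign to each local iterate $x_r-j\eta u$, $0\le j<H$, the number
$$h_r=\langle u,\ x_{r_0}-x_{\max\{r,r_0\}}\rangle.$$
For Lemma 2, only pairs of rounds $r<r'$ with $r'>r_0$ need checking. Nonnegativity gives $\|x_r-x_{r'}\|^2\ge\sum_{r\le t<r'}\|\bar v_t\|^2$. By (9),
$$|h_r-h_{r'}|\le\frac L{16}\|x_r-x_{r'}\|^2,\qquad\|x_r-x_{r'}\|\ge2\gamma\|u\|.$$
By the second inequality, local iterates from these two rounds are at distance at least $\|x_r-x_{r'}\|/2$. So the first hypothesis of Lemma 2 holds.

The numbers $a_i$ lie between $\langle u,x_{r_0}\rangle-\gamma\|u\|^2$ and $\langle u,x_0\rangle$. Since $x_0-x_{r_0}=r_0\gamma u-\bar e_{r_0}$ and $\bar e_{r_0}\ge0$, we may take $D=(\delta_{\max}+1)\gamma\|u\|^2$.

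Lemma 2 now gives an $f$ with gradient $u$ at every local iterate. By induction, the algorithm on $f$ follows the prescribed trajectory. Scaling $u$ so that $D+\|u\|^2/(2L)=\Delta$ proves (b).

**Part (c).** If $\lambda\delta_=\ge256$, use (b). Since $\lambda\le H$, its denominator is at most $3H\delta_{\max}\le3K/\delta_=$.

Otherwise, apply Lemma 2 to the first $K$ rounds of the same trajectory, with all $h_i=0$ and $D=K\gamma\|u\|^2$. After scaling,
$$\|u\|^2=\frac{L\Delta}{K\lambda+1/2}\ge\frac{\delta_=L\Delta}{257K}.\qquad∎$$

### C. Proof of Proposition 1

Fix $u\neq0$. Let $\omega_r$ cycle through an orthogonal basis of $u^\perp$ whose vectors have norm $\|u\|$. Put $a_{m,r}=\min\{r,\delta_m-1\}/4$ if $\delta_m\ge3$, and $a_{m,r}=0$ otherwise. We prescribe the memories
$$e_{m,r}=\eta a_{m,r}(u+\omega_r).$$
To realize them, set $\mathcal C_m(e_{m,r}+\eta u)=e_{m,r}+\eta u-e_{m,r+1}$, and let $\mathcal C_m$ be the identity elsewhere. This is well defined, because the input determines $e_{m,r+1}$.

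For $\delta_m\ge3$, write $a=a_{m,r}$. Then $2(a+1)\le\delta_m$, which gives
$$2(a+\tfrac14)^2\le(1-1/\delta_m)\big((a+1)^2+a^2\big).$$
Since $a_{m,r+1}\le a+\frac14$, the contraction inequality follows. For $\delta_m<3$ the map is the identity.

With constant gradient $u$, the iterates are $x_r=x_0-r\eta u+\bar e_r$. Put $r_0=\lfloor\delta_{\max}\rfloor$ and $h_r=\eta\|u\|^2(r-r_0)_+$. The numbers $h_r+\langle u,x_r\rangle$ are bounded.

Let $r'>r_0$ and $n=r'-r>0$. The component of $x_r-x_{r'}$ along $u$ has length at least $\frac34n\eta\|u\|$. If $n<d-1$, the component along $\omega_{r'}$ has length $\bar a_{r'}\eta\|u\|\ge\delta_{\rm av}\eta\|u\|/8$. If $n\ge d-1$, then $n\ge\delta_{\rm av}/2$. In both cases,
$$\frac L4\|x_r-x_{r'}\|^2\ge\frac3{64}\lambda\delta_{\rm av}\,n\eta\|u\|^2\ge|h_r-h_{r'}|.$$
Apply Lemma 2, with $u$ scaled to meet the bound $\Delta$. ∎

### D. Proof of Theorem 3

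For finitely supported sequences indexed by $\mathbb Z$, inner products and norms are also summed over time. Let $(\mathsf S_la)_t=a_{t+l}$ and $P^n=\sum_{l=0}^{n-1}\mathsf S_lp$.

**Lemma 3 (Dyadic bound).** *Let $p$ be finitely supported in $t\ge0$. Let $e$ and $v$ follow the Top-$k$ recursion in (1) with input $p$, where $e_t=0$ for $t\le0$. Suppose that $\|P^n\|^2\le nQ\min\{1,\lambda n\}$ for all $n\ge1$. Then*
$$\|v\|^2+\sup_l|\langle p,\mathsf S_le\rangle|\lesssim Q\ln^2(1+\sqrt{\lambda\delta}).$$

*Proof.* Once the input stops, the memory empties in finitely many steps. By (2),
$$\|v\|^2=2\langle p,e\rangle+\|p\|^2,\qquad\|e\|\le\sqrt\delta\,\|v\|.\tag{10}$$
Put $a_n=\|P^n\|/\sqrt n$. Let $D=\mathsf S_ne-e$, so that $D=P^n-V^n$ with $V^n=\sum_{l=0}^{n-1}\mathsf S_lv$. Expanding $\|D_t\|^2=\langle D_t,P^n_t-V_t^n\rangle$ gives
$$\|D_t\|^2\le\|P^n_t\|^2+2\|D_t\|_\infty\|V^n_t\|_1.$$
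By (2), $\sum_t\|D_t\|_\infty^2\le4\|v\|^2/k$ and $\sum_t\|V_t^n\|_1^2\le n^2k\|v\|^2$. Hence
$$\|\mathsf S_ne-e\|\le\sqrt n\,(a_n+2\|v\|).\tag{11}$$

Let $N\in[\delta,2\delta)$ be a power of two. In the rest of this proof, $n$ ranges over powers of two. Since $P^{2n}=P^n+\mathsf S_nP^n$, telescoping gives
$$p=\frac{P^N}N+\sum_{n<N}\frac{P^n-\mathsf S_nP^n}{2n}.$$
Moreover, $\langle P^n-\mathsf S_nP^n,\mathsf S_le\rangle=\langle\mathsf S_nP^n,\mathsf S_l(\mathsf S_ne-e)\rangle$. With $\alpha=\sum_{n\le N}a_n$, the bounds (10) and (11) give
$$|\langle p,\mathsf S_le\rangle|\le a_N\|v\|+\sum_{n<N}a_n\Big(\frac{a_n}2+\|v\|\Big)\le\alpha\|v\|+\frac{\alpha^2}2.$$
Substituting the case $l=0$ into (10) gives $\|v\|^2\le2\alpha\|v\|+2\alpha^2$, so $\|v\|\le3\alpha$. Finally,
$$\alpha\le\sqrt Q\sum_{n<2\delta}\min\{1,\sqrt{\lambda n}\}\lesssim\sqrt Q\,\ln(1+\sqrt{\lambda\delta}).\qquad∎$$

**Setup.** Fix $K$. Let $p_t=\eta\nabla f(x_t)$ for $0\le t<K$, and $p_t=0$ otherwise. Run each memory on this input, which leaves it unchanged up to time $K$. Put $R=\|x_0-x^*\|$, $f^*=f(x^*)$ and
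$$\Gamma=2\sum_{0\le t<K}\langle p_t,x_t-x^*\rangle,\qquad Q=\max\Big\{\Gamma,\ \sup_{n\ge1}\frac{\|P^n\|^2}n\Big\}.$$
The number $Q$ is finite, since $\|P^n\|\le\sqrt n\sum_t\|p_t\|$. Convexity and smoothness give
$$\Gamma\ge2\eta\sum_{0\le t<K}(f(x_t)-f^*)+\|p\|^2/\lambda.\tag{12}$$
So $\|P^n\|^2\le n^2\|p\|^2\le n^2\lambda Q$, and Lemma 3 applies to every device.

Let $b_t=2\langle p_t,\bar e_t\rangle+\|p_t\|^2$. By (10) and Lemma 3,
$$\sum_tb_t=\frac1M\sum_m\|v_m\|^2\lesssim\Psi Q,\qquad\sup_l|\langle p,\mathsf S_l\bar e\rangle|\lesssim\Psi Q.\tag{13}$$
The virtual iterate $y_t=x_t-\bar e_t$ satisfies $y_{t+1}=y_t-p_t$ for $0\le t<K$. Therefore
$$\|y_{t+1}-x^*\|^2=\|y_t-x^*\|^2-2\langle p_t,x_t-x^*\rangle+b_t.$$
Summing, we obtain
$$\Gamma\le R^2+C\Psi Q,\qquad\|y_t-x^*\|^2\le R^2+\sum_{j<t}b_j\quad(0\le t\le K).\tag{14}$$

**Bounding $Q$.** Fix $n\ge1$, and put $Z_s=\sum_{t=s}^{s+n-1}(b_t-2\langle p_t,\bar e_s\rangle)$.

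For $0\le s<K$, expand the square and use $\langle p_t,x_s-x_t\rangle\le\eta(f(x_s)-f^*)$. This gives
$$\|P^n_s\|^2=\sum_{s\le t<\min\{s+n,K\}}\big(2\langle p_t,y_s-y_t\rangle+\|p_t\|^2\big)\le2n\eta(f(x_s)-f^*)+Z_s.$$
For $-n<s<0$, we have $\bar e_s=0$ and $P_s^n=y_0-y_{\min\{s+n,K\}}$. So (14) gives $\frac12\|P^n_s\|^2\le2R^2+Z_s$. For all other $s$, both $P^n_s$ and $Z_s$ vanish.

By (13),
$$\sum_sZ_s=n\sum_tb_t-2\sum_{l=0}^{n-1}\langle p,\mathsf S_{-l}\bar e\rangle\le Cn\Psi Q.$$
Summing over $s$ and using (12), we get $\|P^n\|^2/n\le4R^2+2\Gamma+C\Psi Q$.

Together with (14), this shows $Q\le6R^2+C\Psi Q$. For small $c$ it follows that $Q\le12R^2$, and then that $\Gamma\le2R^2$. Since $K$ was arbitrary, (12) proves the theorem. ∎

### E. Proof of Theorem 4

For large $C$, the hypothesis forces $\delta$ to be large. It suffices to construct an example for Top-1 in dimension $\lfloor\delta\rfloor$ in which the entry of largest magnitude is always unique. The sum of $k$ copies on disjoint blocks is then an example for Top-$k$. By translating $f$, we may choose the initial point freely.

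Put
$$\tau=\frac1{\eta L},\qquad J=\Big\lceil\frac{\log_2\delta}8\Big\rceil,\qquad W=2^J,\qquad N=4W^2,\qquad w_j=2^jW\quad(1\le j\le J).$$
Then $1\le\tau\le W<2\delta^{1/8}$ and $w_j\le N/4$.

**Step 1: a periodic orbit.** Identify $\mathbb R^N$ with the sequences satisfying $a(n+N)=-a(n)$, using the coordinates $0\le n<N$. The shift $(Ua)(n)=a(n+1)$ is a signed permutation, and $U^N=-I$. Let $\mathbf 1$ be the sequence equal to 1 on $[0,N)$.

Define tents by $Y_j(n)=(1-|n|/w_j)_+$ for $|n|\le N/2$, and put $\pi_j=Y_j-UY_j$. On $[0,N)$, the vector $\pi_j$ equals $1/w_j$ on the first and last $w_j$ coordinates and vanishes elsewhere. Set
$$Y=\sum_jjY_j,\qquad\pi=\sum_jj\pi_j,\qquad A=Y(0)=\frac{J(J+1)}2,$$
$$e=A\mathbf 1-Y,\qquad y=Y+\beta e=(1-\beta)Y+\beta A\mathbf 1.$$
The entries of $e+\pi$ are $A-Y(n+1)\in[0,2A]$, and the value $2A$ occurs only at $n=N-1$. With $v=\mathrm{Top}_1(e+\pi)$, it follows that
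$$e+\pi-v=Ue,\qquad y-(1-\beta)\pi-\beta v=Uy.\tag{15}$$
So the models $U^ry$, the straggler memories $U^re$ and the gradient steps $U^r\pi$ satisfy (1).

**Step 2: compatibility with convexity.** Put $\tilde y=y-\tau\pi$. We show that
$$\langle\pi,\tilde y-U^l\tilde y\rangle\ge0\quad\text{for all }l.\tag{16}$$
By periodicity, we may assume $1\le|l|\le N$. Let $\theta(t)=\sum_jj\min\{1,t/w_j\}$, which is nondecreasing. We treat the three parts of $\tilde y$ separately.

*The part $\beta A\mathbf 1$.* The vector $\mathbf 1-U^l\mathbf 1$ equals 2 on the first or last $|l|$ coordinates and vanishes elsewhere. Hence
$$\langle\pi,\mathbf 1-U^l\mathbf 1\rangle\ge2\theta(|l|).\tag{17}$$

*The part $\tau\pi$.* We have $\|\pi\|_\infty\le2/W$ and $\|\pi_j-U^l\pi_j\|_1\le4\min\{1,|l|/w_j\}$. Hence
$$\tau|\langle\pi,\pi-U^l\pi\rangle|\le8\theta(|l|).\tag{18}$$

*The part $(1-\beta)Y$.* Let $\Omega(l)=\langle\pi,U^lY\rangle$. We claim that
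$$|\Omega(0)|+|\Omega(l)|\lesssim\theta(|l|).\tag{19}$$
Since $|\Omega|$ is $N$-periodic, it suffices to prove $|\Omega(l)|\lesssim\theta(l_*)$ for $0\le|l|\le N/2$, where $l_*=\max\{|l|,1\}$.

Let $\Omega_{ij}(l)=\langle\pi_i,U^lY_j\rangle$, and let $w_-\le w_+$ be the two widths $w_i,w_j$. We have three estimates.

- Telescoping gives $\Omega_{ij}(0)=(1-Y_j(w_i))/w_i=1/w_+$. Also $|\Omega_{ij}(l)-\Omega_{ij}(l+1)|=|\langle\pi_i,U^l\pi_j\rangle|\le2/w_+$. So $|\Omega_{ij}(l)|\le3l_*/w_+$.
- We have $\Omega_{ij}(l)=-\langle Y_i,U^{l-1}\pi_j\rangle$, $\|Y_j\|_1=w_j$ and $\|\pi_j\|_\infty=1/w_j$. Using the better of the two expressions for $\Omega_{ij}$ gives $|\Omega_{ij}(l)|\le w_-/w_+$.
- If $|l|\ge2w_+$, the supports are disjoint and $\Omega_{ij}(l)=0$.

Let $q$ be the least index with $2w_q>|l|$. If there is none, then $\Omega(l)=0$. Otherwise $\sum_{i<q}w_i\le l_*\le2w_q$, and
$$|\Omega(l)|\le2\sum_{j\ge q}\frac j{w_j}\sum_{i\le j}i\min\{3l_*,w_i\}\le8l_*\sum_{j\ge q}\frac{j^2(j-q+1)}{w_j}\lesssim\frac{q^2l_*}{w_q}\le4\theta(l_*).$$
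The last step keeps only the terms $j\le q$ of $\theta$. This proves (19).

By (17)–(19), the left side of (16) is at least $(2\beta A-C')\theta(|l|)$ for an absolute constant $C'$. Since $A\ge(\log_2\delta)^2/128$, the hypothesis on $\beta$ gives (16).

Now define the convex function $h(a)=\max_l\langle U^l\pi,a\rangle$. It is nonnegative because $U^N=-I$. By (16), $U^r\pi$ is a subgradient of $h$ at $U^r\tilde y$.

**Step 3: entering the orbit from empty memory.** Put
$$p_0=e+\pi,\qquad y_0=y+(1-\beta)e,\qquad p_r=U^r\pi,\quad y_r=U^ry\quad(r\ge1).$$
By (15), these steps and models satisfy (1) with zero initial memory.

On the remaining $n_2=\lfloor\delta\rfloor-N\ge\delta/2$ coordinates, prescribe the gradient steps $z_r/(2\tau)$ and the models
$$z_r=\rho^r(1,\dots,1),\qquad\rho=1-\frac{1-\beta}{2\tau}.$$
A straggler accumulates at most $1/(1-\beta)\le2<2A$ in each of these coordinates, so it never uploads them. The uncompressed devices then produce $z_{r+1}=\rho z_r$. Thus $x_r=(y_r,z_r)$ satisfies (1) with the gradient steps $g_r=(p_r,\ z_r/(2\tau))$.

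Put $\tilde x_r=x_r-\tau g_r=(\tilde y_r,\ z_r/2)$, where $\tilde y_r=y_r-\tau p_r$. Define
$$h_0(a,z)=h(a)+\frac{\|z\|^2}{2\tau},\qquad\ell(x)=h_0(\tilde x_0)+\langle g_0,x-\tilde x_0\rangle.$$
By Step 2, $g_r$ is a subgradient of $h_0$ at $\tilde x_r$ for every $r\ge1$. We check that $\ell\le h_0$ at these points and at the origin. We have
$$(h_0-\ell)(a,z)=\big(h(a)-h(\tilde y_0)-\langle p_0,a-\tilde y_0\rangle\big)+\frac{\|z-z_0/2\|^2}{2\tau}.$$
For all $r$, $\|p_r\|_\infty\le2A$ and $\|\tilde y_r\|_\infty\le5A\tau$. So at the points in question, the first term is at least $-30A^2\tau N$. Since $1-\rho\ge1/(4\tau)$, the second term is at least $n_2/(128\tau^3)$. The sum is nonnegative for large $\delta$, because $A^2\tau^4N=O(\delta^{3/4}\ln^4\delta)$.

Consequently $\varphi=\max\{h_0,\ell\}/\eta$ is convex and nonnegative, vanishes at the origin, and has the subgradient $g_r/\eta$ at $\tilde x_r$ for every $r\ge0$.

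Let $f$ be the envelope of $\varphi$. It is convex and $L$-smooth, and it attains its minimum value 0. Since $x_r=\tilde x_r+g_r/(\eta L)$, we have $\eta\nabla f(x_r)=g_r$. The algorithm on $f$ therefore follows the prescribed trajectory. Finally $\|g_r\|\ge\|\pi\|$ for every $r$, so
$$f(x_r)-\min f\ge\frac{\|\nabla f(x_r)\|^2}{2L}\ge\frac{\|\pi\|^2}{2L\eta^2}>0.\qquad∎$$

## References

[1] L. Li, D. Shi, R. Hou, H. Li, M. Pan, and Z. Han, "To talk or to work: Flexible communication compression for energy efficient federated learning over heterogeneous mobile edge devices," arXiv:2012.11804.

[2] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," arXiv:1809.07599.

[3] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed communication," arXiv:1909.05350.

[4] D. Basu, D. Data, C. Karakus, and S. Diggavi, "Qsparse-local-SGD: Distributed SGD with quantization, sparsification, and local computations," NeurIPS, 2019.

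[5] R. Lu, Y. Jiang, Y. Mao, C. Tang, B. Chen, L. Cui, and Z. Wang, "Data-aware gradient compression for FL in communication-constrained mobile computing," arXiv:2311.07324.

[6] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "Tight analyses of first-order methods with error feedback," arXiv:2506.05271.

[7] D. Berg Thomsen, A. Taylor, and A. Dieuleveut, "A tight theory of error feedback algorithms in distributed optimization," arXiv:2605.31594.

[8] P. Richtárik, E. Gasanov, and K. Burlachenko, "Error feedback reloaded: From quadratic to arithmetic mean of smoothness constants," arXiv:2402.10774.

[9] P. Richtárik, E. Gasanov, and K. Burlachenko, "Error feedback shines when features are rare," arXiv:2305.15264.

[10] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," arXiv:2206.08307.

[11] A. Koloskova, R. McKenna, Z. Charles, K. Rush, and H. B. McMahan, "Gradient descent with linearly correlated noise: Theory and applications to differential privacy," NeurIPS, 2023.

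[12] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," Mathematical Programming, vol. 161, 2017.

[13] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," ICML, 2020.

[14] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv preprint, 2023.

[15] R. T. Rockafellar and R. J-B. Wets, *Variational Analysis*. Springer, 1998.
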